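# Computing Likelihoods: When Consistent Simulated Densities Give Inconsistent Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated maximum likelihood for diffusions replaces each transition density with a conditional Monte Carlo estimate. We ask whether $L_1$ consistency of these densities makes the parameter estimate consistent. We study identified models that are ergodic or have constant coefficients. The coefficients are smooth, bounded and uniformly elliptic, and the parameter set is a compact box. Each of $M\gg\log(nT)$ observations receives $n$ fresh paths of $T$ Euler steps.

The answer is yes in dimension three and above, and no in dimension one. For scalar models with constant volatility and polynomially related $n,T,M$, the estimator maximizes the limiting likelihood subject to an explicit lower bound on the variance, provided the parameter set extends beyond that bound. For Brownian motion, the variance can be overstated by the factor $\log T/\log n$ although the simulated densities converge. Adding a vanishing constant to the simulated density makes the answer yes in every dimension.

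**Keywords:** Conditional Monte Carlo, simulated likelihood, diffusions

**JEL Classification Codes:** C13, C15, C63

## 1 Introduction

A simulated density is seldom the end product of a computation. Often it is evaluated at the data, and its logarithm is maximized over parameters. The leading example is the simulated maximum likelihood (SML) estimator for diffusions of Pedersen (1995a) and Brandt and Santa-Clara (2002).

Braun, Li and Stachurski (2009) observe that the density behind SML is a conditional Monte Carlo density estimator (CMCDE), and specifically a look-ahead estimator in the sense of Glynn and Henderson (2001). They prove that the CMCDE is globally consistent, meaning consistent in $L_1$. This raises a question that, to our knowledge, has not been studied. Is global consistency of the CMCDE enough for consistency of the estimator built from it?

The question matters because the number of Euler steps $T$ must generally grow along with the number of paths $n$. In dimension $d$, the simulated density is globally consistent exactly when $\lambda:=n/T^{d/2}\to\infty$. One might expect SML to have the same threshold, and any trouble to appear in high dimensions.

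We find that the trouble is in dimension one. Our standing assumptions are smooth, bounded and uniformly elliptic coefficients, ergodic data or constant coefficients, an identified parameter in a compact box, fresh draws for each of the $M$ observations, and $M/\log(nT)\to\infty$. Under them, $\lambda\to\infty$ implies consistency of SML whenever $d\ge3$.

For $d=1$ we show that $n^2/(T\min\{M,n\}\log n)\to\infty$ suffices, and that the exponents in this condition cannot be improved. Take scalar Brownian motion with variance $v_0$, and let $T=n^\gamma$ and $M=n^m$, where $1<\gamma<2$ and $m\ge\gamma$. The simulated densities converge in $L_1$ and $L_2$. Yet the estimated variance converges to $\gamma v_0$, provided this value is interior to the parameter range. The same mechanism operates in every scalar model of our class with constant volatility.

For models with constant isotropic volatility, we also identify the criterion that SML maximizes when $\lambda$ has a finite limit. One consequence concerns the rate condition $n^{1/2}/T\to0$ of Brandt and Santa-Clara (2002). For Brownian motion with $d\ge4$, it drives the estimated variance to the upper end of its range. Finally, we show that adding $1/\lambda$ to the simulated density makes $\lambda\to\infty$ sufficient in every dimension.

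Section 2 states the results and section 3 compares them with earlier work. Section 4 treats two examples and section 5 concludes. Proofs are in section 6.

## 2 Simulated Likelihood and Global Consistency

### 2.1 Motivation

The following argument is only a heuristic. Suppose the data are increments of a scalar Brownian motion with variance $v_0$, and paths are simulated with variance $v$. The CMCDE averages $n$ Gaussian densities of width $T^{-1/2}$.

The simulated points extend to about $(2v\log n)^{1/2}$. An observation falls beyond all of them with probability roughly $n^{-v/v_0}$. Such rare events are invisible in $L_1$. But each lowers the log likelihood by roughly $T$, so in a long sample their average cost is roughly $Tn^{-v/v_0}$. This cost explodes when $v/v_0<\log T/\log n$ and vanishes when the inequality is reversed. It therefore acts as a constraint on $v$.

### 2.2 Definitions

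Consider the diffusion in $\mathbb R^d$

$$dY_t=b_\theta(Y_t)\,dt+\sigma_\theta(Y_t)\,dW_t,\qquad\theta\in\Theta,\tag{1}$$

where $\Theta\subset\mathbb R^k$ is a compact box and $W$ is a $d$-dimensional Brownian motion. Let $a_\theta:=\sigma_\theta\sigma_\theta^\top$, and let $p_\theta(y\mid x)$ be the transition density over one unit of time. We observe $Y_0,\dots,Y_M$, generated under $\theta_0\in\Theta$.

Put $\delta:=1/T$. For each date $t$, run $n$ Euler paths from $Y_{t-1}$ for $T-1$ steps of length $\delta$, and call the endpoints $X^1_{t,\theta},\dots,X^n_{t,\theta}$. The shocks are independent across paths and dates, independent of the data, and held fixed as $\theta$ varies. Let $q_\theta(\cdot\mid z)$ be the density of $N(z+\delta b_\theta(z),\delta a_\theta(z))$. The CMCDE of $p_\theta(\cdot\mid Y_{t-1})$ is

$$\psi_{t,\theta}(y):=\frac1n\sum_{i=1}^nq_\theta(y\mid X^i_{t,\theta}).\tag{2}$$

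The SML estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of

$$L(\theta):=\frac1M\sum_{t=1}^M\ell_t(\theta),\qquad\ell_t(\theta):=\log\psi_{t,\theta}(Y_t).\tag{3}$$

Three assumptions are maintained throughout.

**Assumption 2.1.** The functions $b$ and $\sigma$ are smooth in $(\theta,y)$ and bounded together with all their derivatives. The eigenvalues of $a_\theta(y)$ are bounded away from zero.

**Assumption 2.2.** Either the observed sequence is stationary and ergodic, or the coefficients do not depend on the state and $Y_0=0$. The function $\Lambda_\infty(\theta):=\mathbb E\log p_\theta(Y_1\mid Y_0)$ is maximized only at $\theta_0$.

**Assumption 2.3.** Limits are taken along a sequence with $n,T,M\to\infty$ and $M/\log(nT)\to\infty$.

The model has *additive noise* if $\sigma_\theta=v^{1/2}I$, where $v\in[\underline v,\bar v]$ is a coordinate of $\theta$ with true value $v_0$. We say that $\hat\theta$ *approaches* a set if its distance from the set tends to zero in probability.

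### 2.3 Main Results

We begin with the threshold for the density, which is known in substance (see section 3.1). Recall that $\lambda=n/T^{d/2}$.

**Proposition 2.1.** *Fix $\theta$ and a starting point $x$, and let $\psi$ be the corresponding estimator (2). Then $\mathbb E\|\psi-p_\theta(\cdot\mid x)\|_1\to0$ if and only if $\lambda\to\infty$. In that case $\mathbb E\|\psi-p_\theta(\cdot\mid x)\|_2^2\to0$ as well.*

Our first theorem covers every model satisfying the assumptions.

**Theorem 2.1.** *We have $\hat\theta\to\theta_0$ in probability if*

$$\frac{n}{T^{d/2}}\to\infty\ \ (d\ge3),\qquad\frac{n}{T\log n}\to\infty\ \ (d=2),\qquad\frac{n^2}{T\min\{M,n\}\log n}\to\infty\ \ (d=1).\tag{4}$$

For $d\ge3$, condition (4) is just global consistency. For $d=1$ it asks for much more. The next theorem shows that the extra requirement is real, and determines what happens without it.

**Theorem 2.2.** *Let $d=1$ and let the noise be additive. Suppose that $\lambda\to\infty$, $\log T/\log n\to\gamma\in(0,2]$ and $\log M/\log n\to m\in(0,\infty)$. Define*

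$$w_*:=\min\Big\{\gamma,\ \frac{2m}{m+2-\gamma}\Big\},\tag{5}$$

*and suppose that $\bar v>w_*v_0$. Then $\hat\theta$ approaches the set of maximizers of $\Lambda_\infty$ over*

$$\Theta_*:=\{\theta\in\Theta:v\ge w_*v_0\}.$$

*In particular, $\hat\theta$ is consistent if and only if $\gamma+\min\{m,1\}\le2$.*

**Remark 2.1.** The factor $w_*$ does not depend on the drift. It is nondecreasing in $m$, so additional data can destroy consistency. For example, let $\gamma=3/2$. Then SML is consistent for $m\le1/2$, while $w_*=4/3$ for $m=1$ and $w_*=3/2$ for $m\ge3/2$.

Now suppose that $\lambda\to\lambda_*<\infty$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and put

$$\Phi(u):=\int(1-e^{-u\varphi(z)})\,dz,\qquad\kappa(\alpha):=\int_0^\infty\frac{e^{-\alpha\Phi(u)}-e^{-\alpha u}}{u}\,du.\tag{6}$$

Write $\rho_\theta:=p_\theta(Y_1\mid Y_0)\,(\det a_\theta(Y_1))^{1/2}$. Let $\omega_d$ be the volume of the unit ball, and let $c_d:=\frac12\Gamma(1+2/d)\,\omega_d^{-2/d}$. The limiting criterion, with values in $[-\infty,\infty)$, is

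$$\Lambda(\theta):=\begin{cases}\Lambda_\infty(\theta)&\text{if }\lambda_*=\infty,\\ \Lambda_\infty(\theta)-\mathbb E\,\kappa(\lambda_*\rho_\theta)&\text{if }0<\lambda_*<\infty,\\ -c_d\,\mathbb E\,\rho_\theta^{-2/d}&\text{if }\lambda_*=0.\end{cases}\tag{7}$$

**Theorem 2.3.** *Let the noise be additive, let $\lambda\to\lambda_*\in[0,\infty]$, and suppose that $G:=\{\theta\in\Theta:v>2v_0/d\}$ is nonempty. Then $\Lambda$ is finite on $G$, and $\hat\theta$ approaches $\{\theta\in\Theta:\Lambda(\theta)\ge\sup_G\Lambda\}$. If $G=\Theta$, this is the set of maximizers of $\Lambda$.*

The failure in theorem 2.2 has a simple remedy that involves no tuning parameter.

**Theorem 2.4.** *Let $\tilde\theta$ maximize $\sum_t\log\{\psi_{t,\theta}(Y_t)+1/\lambda\}$ over $\Theta$. If $\lambda\to\infty$, then $\tilde\theta\to\theta_0$ in probability. This holds in every dimension, and the noise need not be additive.*

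## 3 Related Results in the Literature

### 3.1 Simulated Maximum Likelihood

Pedersen (1995b) proves consistency when the Euler likelihood is computed without Monte Carlo error. Lee (1995) studies the bias caused by taking the logarithm of a simulated probability, for a simulator that does not change with the sample size.

The closest work is by Detemple, Garcia and Rindisbacher (2006) and Stramer and Yan (2007). They show that (2) behaves like a kernel estimator with bandwidth $T^{-1/2}$, so that its variance has order $1/\lambda$. Proposition 2.1 restates this insight. Theorems 2.1–2.3 concern the maximizer, and show that the variance of the density does not determine its behavior.

The joint limit theory of Brandt and Santa-Clara (2002) is stated under rate conditions that, in our notation, include $n^{1/2}/T\to0$. When $d\ge4$, this forces $\lambda\to0$. Corollary 4.1 below shows that the condition then rules out consistency for Brownian motion under our sampling scheme. This is an asymptotic statement, and we make no claim about any published estimate. We also do not treat the importance samplers of Durham and Gallant (2002).

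### 3.2 Density Estimation under Logarithmic Loss

It is well known that tails can separate logarithmic loss from norm loss. Schuster and Gregory (1981) show that likelihood cross-validation can fail because of gaps between extreme observations. Hall (1987) analyzes the Kullback–Leibler loss of kernel estimators. The mechanism in theorem 2.2 is related, but here the parameter moves the simulated points, and the estimator responds by widening the model's tails.

Fermanian and Salanié (2004) and Kristensen and Shin (2012) prove consistency for kernel-based simulated likelihoods in which small density values are trimmed. Theorem 2.4 is in the same spirit. Theorems 2.1 and 2.2 determine when such protection is needed. The power $-2/d$ in (7) comes from nearest neighbor distances, as in the theory of random quantization (Graf and Luschgy, 2000).

Among recent papers, Azaïs, Henry and Péchoux (2026) compare look-ahead estimators in mean square. Nicosia (2026) finds an inconsistency, with a different cause, in likelihoods computed by adaptive quadrature.

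## 4 Applications

### 4.1 Brownian Motion with Drift

Let $dY_t=\mu\,dt+v^{1/2}dW_t$ and $\theta=(\mu,v)$. The Euler scheme is exact for this model, so any inconsistency is due to simulation alone.

**Corollary 4.1.** *Suppose that $\bar v>\max\{1,2/d\}\,v_0$.*

1. *If $\lambda\to0$, then $\hat\theta\to(\mu_0,\bar v)$ in probability.*
2. *If $\lambda\to\lambda_*\in(0,\infty)$, then $\mathbb P\{\hat v>v_0+\eta\}\to1$ for some $\eta>0$.*
3. *If $d\ge2$, then $\hat\theta$ is consistent if and only if $\lambda\to\infty$.*
4. *If $d=1$ and the rates are as in theorem 2.2, then $\hat\theta\to(\mu_0,\max\{1,w_*\}v_0)$ in probability.*

Thus condition (4) is exactly sharp for $d\ge3$. For $d=1$ its exponents are sharp, and for $d=2$ it is sharp up to the logarithm.

### 4.2 A Mean-Reverting Model

Let $dY_t=-\beta\tanh(Y_t)\,dt+v^{1/2}dW_t$, with $\beta$ in a compact subinterval of $(0,\infty)$. Start the process from its stationary density, which is proportional to $\cosh(y)^{-2\beta/v}$. The tails of the transition density identify $v$, by lemma 6.6, and the stationary density then identifies $\beta$.

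Theorem 2.2 therefore applies. If $M=T=\lceil n^{3/2}\rceil$ and $\bar v>3v_0/2$, then $\hat v\ge3v_0/2-o_P(1)$. On the same data and the same draws, the estimator of theorem 2.4 is consistent.

## 5 Conclusion

In the models we study, global consistency of the CMCDE carries over to SML in dimension three and above. In dimension one it does not, because rare observations that the simulation misses can force the estimated variance upward.

Some questions remain. We have not determined whether the logarithm in (4) can be removed for all two-dimensional models. We also have not treated unbounded coefficients, draws shared across observations, or the limiting distribution of $\hat\theta$.

## 6 Technical Appendix

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n,T,M,t$ or the states. They are uniform in $\theta$ except where a single $\theta$ has been fixed. Let $\mathscr F_t$ be generated by the data and the simulation shocks up to date $t$. When the coefficients are constant, the conditional law of $\ell_t$ does not depend on $Y_{t-1}$, which can then be taken to be zero.

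Let $\phi^\tau_\theta(\cdot\mid x)$ be the density of the Euler scheme at a grid time $\tau\in(0,1]$, and put $\phi_\theta:=\phi_\theta^{1-\delta}$. Thus $X^i_{t,\theta}$ has conditional density $\phi_\theta$, and the conditional mean of $\psi_{t,\theta}$ is $\phi^1_\theta$. We use three known facts, valid under assumption 2.1.

**(F1)** The Euler densities satisfy two-sided Gaussian bounds (Lemaire and Menozzi, 2010):

$$c\,\tau^{-d/2}e^{-C|y-x|^2/\tau}\le\phi^\tau_\theta(y\mid x)\le C\tau^{-d/2}e^{-c|y-x|^2/\tau}.$$

**(F2)** For $\tau\in[1/2,1]$, the Euler and exact densities differ by at most $C/T$ (Gobet and Labart, 2008). The exact density is jointly continuous in its arguments and $\theta$. Hence $\phi^\tau_{\theta'}(y'\mid x)\to p_\theta(y\mid x)$ whenever $T\to\infty$ and $(\tau,\theta',y')\to(1,\theta,y)$.

**(F3)** Let $X_\theta$ be the Euler endpoint after $T-1$ steps. Let $Y$ be the time-one value of (1) with the same parameter, starting point and Brownian motion. For each $r\ge2$,

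$$\mathbb E|X_\theta-Y|^r\le C_rT^{-r/2},\qquad\mathbb E|X_\theta-X_{\theta'}|^r\le C_r|\theta-\theta'|^r.$$

These are the usual consequences of the Burkholder–Davis–Gundy and Gronwall inequalities.

By (F1) and (F2), $p_\theta$ obeys the bounds in (F1) with $\tau=1$. Hence $\Lambda_\infty$ is finite and continuous. Directly from its definition, $q_\theta$ satisfies

$$cT^{d/2}e^{-CT|y-z|^2}\le q_\theta(y\mid z)\le CT^{d/2}e^{-cT|y-z|^2}.\tag{8}$$

Suppose from now on that $\lambda\to\lambda_*\in[0,\infty]$. Put $s:=\lambda^{2/d}$ if $\lambda_*=0$, and $s:=1$ otherwise. Eventually $s\le1$ and $sT\le Cn^{2/d}$.

**Lemma 6.1.** *Fix $x$ and $y$, and let $\psi$ be the estimator (2) started from $x$, with parameter $\theta'\to\theta$. Write $p=p_\theta(y\mid x)$, $a=a_\theta(y)$ and $\rho=p(\det a)^{1/2}$. Then $s\log\psi(y)$ converges in distribution to*

- $\log p$, *if $\lambda_*=\infty$;*
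- $\log(pS_{\lambda_*\rho})$, *if $0<\lambda_*<\infty$, where $\mathbb Ee^{-uS_\alpha}=e^{-\alpha\Phi(u/\alpha)}$;*
- $-\frac12(\mathcal E/(\omega_d\rho))^{2/d}$, *if $\lambda_*=0$, where $\mathcal E$ is standard exponential.*

*The means of these limits are $\log p$, $\log p-\kappa(\lambda_*\rho)$ and $-c_d\rho^{-2/d}$.*

*Proof.* If $\lambda_*=\infty$, then $\mathbb E\psi(y)\to p$ by (F2), and $\operatorname{Var}\psi(y)\le C/\lambda$ by (8).

If $0<\lambda_*<\infty$, we have $\mathbb Ee^{-u\psi(y)}=(1-I/n)^n$, where

$$I:=n\int\big(1-e^{-uq_{\theta'}(y\mid z)/n}\big)\phi_{\theta'}(z\mid x)\,dz.$$

Substitute $z=y+\delta^{1/2}\zeta$. By (8), (F1) and (F2), dominated convergence gives $I\to\alpha\Phi(up/\alpha)$ with $\alpha=\lambda_*\rho$. So $\psi(y)$ converges in distribution to $pS_\alpha$.

The function $\Phi$ is strictly concave, with $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi(u)\asymp(\log u)^{d/2}$ at infinity. Hence $S_\alpha$ is positive and nondegenerate, with mean one. The identity $\log z=\int_0^\infty(e^{-u}-e^{-uz})\,du/u$ gives $\mathbb E\log S_\alpha=-\kappa(\alpha)$.

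Finally, let $\lambda_*=0$. By (F2), the points $\zeta_i:=n^{1/d}(X^i-y)$ converge to a Poisson process of intensity $p$. Fix $r>0$ and write $\psi(y)=\psi'+\psi''$, where $\psi'$ contains the terms with $|\zeta_i|\le r$. Their number is bounded in probability. Since $sT=n^{2/d}$ and $s\log\lambda\to0$, these terms satisfy, uniformly,

$$s\log\{q_{\theta'}(y\mid X^i)/n\}=-\tfrac12\zeta_i^\top a^{-1}\zeta_i+o(1).$$

By (8) and (F1), $\mathbb E\psi''\le Ce^{-cr^2/s}$. Thus $s\log\psi''\le-cr^2/2$ with probability tending to one. Also, $s\log\psi(y)$ is within $s\log2$ of $\max\{s\log\psi',s\log\psi''\}$.

Letting $r\to\infty$ identifies the limit as $-\frac12\min\zeta^\top a^{-1}\zeta$, with the minimum taken over the Poisson process. The minimum exceeds $h^2$ with probability $e^{-\omega_d\rho h^d}$. This gives the stated law and its mean. ∎

*Proof of proposition 2.1.* Both functions are densities, so the expected $L_1$ distance equals $2\int\mathbb E(p_\theta(y\mid x)-\psi(y))^+dy$. If $\lambda\to\infty$, this vanishes by lemma 6.1 and dominated convergence. Otherwise, take a subsequence with $\lambda_*<\infty$. The integrand then has a positive limit, because $\psi(y)$ converges either to zero or to a nondegenerate variable with mean $p_\theta(y\mid x)$.

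For the $L_2$ claim, the integrated variance is at most $C/\lambda$ by (8). The integrated squared bias vanishes by (F1) and (F2). ∎

**Lemma 6.2.** *We have*

$$\mathbb E\sup\big\{|\ell_t(\theta)-\ell_t(\theta')|:|\theta-\theta'|\le(nT)^{-4}\big\}\le C/(nT).$$

*Proof.* By (F3) and Kolmogorov's continuity criterion, $|X^i_{t,\theta}-X^i_{t,\theta'}|\le H_i|\theta-\theta'|^{1/2}$, where every moment of $H_i$ is bounded. The moments of $\sup_\theta|Y_t-X^i_{t,\theta}|$ are therefore bounded too.

The gradient of $\log q_\theta(y\mid z)$ in $(\theta,z)$ is at most $CT(1+|y-z|)^2$. The logarithm of a sum of positive terms changes by no more than the largest change in the logarithm of a term. Bounding this maximum by a sum over $i$ gives the bound $CnT(nT)^{-2}$. ∎

Below, a *net* means a $(nT)^{-4}$-net of the parameter set in question, with at most $C(nT)^{4k}$ points.

**Lemma 6.3.** *For each $K>0$, the function*

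$$L^K(\theta):=\frac1M\sum_t\max\{s\ell_t(\theta),-K\}$$

*converges in probability, uniformly on $\Theta$, to a continuous function $\Lambda^K$. Moreover, $\Lambda^K\downarrow\Lambda$ as $K\to\infty$.*

*Proof.* Put $\xi_t(\theta):=\max\{s\ell_t(\theta),-K\}$. Since $s\le1$, we have $e^{|\xi_t|}\le e^K+1+\psi_{t,\theta}(Y_t)$. By (F1), it follows that $\mathbb E[e^{|\xi_t|}\mid\mathscr F_{t-1}]\le C_K$.

Write $\mathbb E[\xi_t(\theta)\mid\mathscr F_{t-1}]=h(\theta,Y_{t-1})$. The martingale Bernstein inequality gives, for each $\theta$ and $\epsilon>0$,

$$\mathbb P\Big\{\Big|L^K(\theta)-\frac1M\sum_th(\theta,Y_{t-1})\Big|>\epsilon\Big\}\le2e^{-c_{K,\epsilon}M}.$$

By assumption 2.3, we can take a union bound over a net. By lemma 6.2, the difference then tends to zero in probability uniformly on $\Theta$.

Let $\bar h(\theta,x)$ be the mean of the limit in lemma 6.1, truncated below at $-K$ and integrated against $p_{\theta_0}(y\mid x)\,dy$. That lemma and uniform integrability give $h(\theta',x)\to\bar h(\theta,x)$ whenever $\theta'\to\theta$ along our sequence. Consequently $\bar h(\cdot,x)$ is continuous, and $\sup_\theta|h(\theta,x)-\bar h(\theta,x)|\to0$ for each $x$.

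Both functions are bounded. Stationarity and dominated convergence therefore allow us to replace $h$ by $\bar h$. The uniform ergodic theorem now gives the limit $\Lambda^K(\theta):=\mathbb E\bar h(\theta,Y_0)$. The last claim follows by monotone convergence. ∎

In particular, $\Lambda$ is upper semicontinuous. The remaining task is to remove the truncation, and this is governed by the distance from the observation to the nearest simulated point,

$$R_t(\theta):=\min_i|Y_t-X^i_{t,\theta}|.$$

Write $\Delta_t:=|Y_t-Y_{t-1}|$.

**Lemma 6.4.** *For each $\theta$ there are variables $B_t\ge0$ with $\mathbb EB_t^2\le C$ such that*

$$cTR_t^2-C\log T\le-\ell_t(\theta)\le B_t+CTR_t^2\tag{9}$$

*and $-\log\{\psi_{t,\theta}(Y_t)+1/\lambda\}\le B_t$.*

*Proof.* The left inequality in (9) follows from the upper bound in (8).

Let $N$ count the simulated points within $\delta^{1/2}$ of $Y_t$. The lower bound in (8) gives both $\psi_{t,\theta}(Y_t)\ge cN/\lambda$ and $\psi_{t,\theta}(Y_t)\ge c\lambda^{-1}e^{-CTR_t^2}$. Hence the other two inequalities hold with

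$$B_t:=C+\log^+\{\lambda/(N+1)\}.$$

Given the data, $N$ is binomial. By (F1), its success probability $\nu$ is at least $c\,\delta^{d/2}e^{-C\Delta_t^2}$. Since $\mathbb E(N+1)^{-1}\le1/(n\nu)$, the conditional mean of $\lambda/(N+1)$ is at most $e^A$, where $A=C(1+\Delta_t^2)$.

Now use $\log^+z\le A+\log^+(ze^{-A})$ and $(\log^+z)^2\le z$. These give $\mathbb EB_t^2\le C(1+\mathbb E\Delta_t^4)\le C$. ∎

Call $\theta$ *covered* if, for every $\epsilon>0$,

$$\lim_{K\to\infty}\limsup\ \mathbb P\Big\{\frac1M\sum_t\big(sTR_t(\theta)^2-K\big)^+>\epsilon\Big\}=0.$$

**Lemma 6.5.** *Let $A$ be real. With probability tending to one,*

- *(a) $\sup_FsL<A$, if $F$ is closed and $\sup_F\Lambda<A$;*
- *(b) $sL(\theta)>A$, if $\theta$ is covered and $\Lambda(\theta)>A$.*

*Consequently, if $G$ is a set of covered points with $\sup_G\Lambda>-\infty$, then $\hat\theta$ approaches $\{\Lambda\ge\sup_G\Lambda\}$.*

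*Proof.* For (a), the compact sets $F\cap\{\Lambda^K\ge A\}$ decrease to the empty set, so one of them is empty. Since $sL\le L^K$, lemma 6.3 gives the claim.

For (b), inequality (9) yields

$$L^K(\theta)-sL(\theta)\le\frac1M\sum_t(B_t-K/2)^++\frac1M\sum_t(CsTR_t^2-K/2)^+.$$

The first average has mean at most $C/K$. The second is small in probability for large $K$, because $\theta$ is covered. Now apply lemma 6.3 and $\Lambda^K\ge\Lambda$.

For the final claim, let $F$ be the complement of an open neighborhood of $\{\Lambda\ge\sup_G\Lambda\}$. Upper semicontinuity gives $\sup_F\Lambda<\Lambda(\theta)$ for some $\theta\in G$. Apply (a) and (b) with $A$ between these two values. ∎

*Proof of theorem 2.1.* Condition (4) implies $\lambda\to\infty$. By lemma 6.5, it suffices to show that $\theta_0$ is covered.

Let $X^0_t$ be an additional Euler endpoint under $\theta_0$, driven by the Brownian motion that carried $Y_{t-1}$ to $Y_t$. Given $Y_{t-1}=x$, the points $X^0_t,X^1_{t,\theta_0},\dots,X^n_{t,\theta_0}$ are IID. Call their common law $\nu$, and let $R^i_t$ be the distance from the $i$th point to the nearest of the others. Then

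$$R_t(\theta_0)\le|Y_t-X_t^0|+R_t^0.$$

By (F3), $T|Y_t-X^0_t|^2$ is bounded in $L_2$. It remains to prove that

$$\frac TM\sum_t(R^0_t)^2\to0\quad\text{in probability}.$$

*Case $d\ge3$.* Fix $\beta\in(2/d,1)$. For $r\le1$, partition $\mathbb R^d$ into cubes $Q$ of diameter $r$. Using $(1-z)^n\le(nz)^{-\beta}$ and the upper bound in (F1),

$$\mathbb P\{R^0_t>r\}\le\sum_Q\nu(Q)(1-\nu(Q))^n\le n^{-\beta}\sum_Q\nu(Q)^{1-\beta}\le C(nr^d)^{-\beta}.$$

Since $d\beta>2$, integration gives $\mathbb E[(R_t^0)^2;R_t^0\le1]\le Cn^{-2/d}$.

All moments of $R^0_t$ are bounded, and $\mathbb P\{R^0_t>1\}\le Cn^{-\beta}$. Hölder's inequality therefore gives the same bound on the event $\{R^0_t>1\}$. Hence $T\,\mathbb E(R^0_t)^2\le C\lambda^{-2/d}\to0$.

*Case $d\le2$.* Let $D$ be the largest distance from $x$ to one of the $n+1$ points. By (F1), $\mathbb ED^2\le C\log n$. The open balls of radii $R^i_t/2$ around the points are disjoint, and lie within distance $2D$ of $x$. Comparing volumes gives $\sum_i(R^i_t)^d\le(4D)^d$. Since $d\le2$, it follows that $\sum_i(R^i_t)^2\le16D^2$. By exchangeability,

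$$\mathbb E(R^0_t)^2\le C\log n/n.$$

This settles $d=2$, and also $d=1$ when $M\ge n$. For $d=1$ the volume bound further gives $\mathbb ER^0_t\le C(\log n)^{1/2}/n$. Therefore

$$\frac TM\sum_t(R^0_t)^2\le\frac TM\Big(\sum_tR^0_t\Big)^2=O_P\Big(\frac{TM\log n}{n^2}\Big),$$

which settles $M<n$. ∎

*Proof of theorem 2.4.* Replace $\psi$ by $\psi+1/\lambda$ throughout. The first limit in lemma 6.1 is unchanged. Adding a positive constant can only reduce differences of logarithms, so lemma 6.2 still holds. The proof of lemma 6.3 then applies as written.

By the last inequality of lemma 6.4, the proof of lemma 6.5(b) goes through at every $\theta$, with the terms involving $R_t$ absent. Take $G=\{\theta_0\}$ in lemma 6.5. ∎

**Lemma 6.6.** *Let the noise be additive, and fix $\epsilon\in(0,1)$ and $r\ge2$. For large $T$, with constants depending on $\epsilon$ and $r$,*

$$c\,e^{-(1+\epsilon)|y-x|^2/(2v)}\le\phi_\theta(y\mid x)\le Ce^{-(1-\epsilon)|y-x|^2/(2v)}.\tag{10}$$

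*The same bounds hold for $p_\theta$. With $\chi_t:=n^{-1}e^{(1+\epsilon)\Delta_t^2/(2v)}$, we also have*

$$\mathbb E[R_t(\theta)^r\mid Y_{t-1},Y_t]\le C(1+\Delta_t)^r\min\{1,\chi_t^{r/d}\}.\tag{11}$$

*Proof.* Fix a small $\eta>0$. Choose a grid time $\tau$ such that $h:=1-\delta-\tau$ lies in $[\eta,2\eta]$. The Euler position $\xi$ at time $\tau$ is within $\sup|b|$ of $\zeta:=x+v^{1/2}W_\tau$. By (F1),

$$c_\eta\mathbb 1\{|y-\zeta|\le1\}\le\phi^h_\theta(y\mid\xi)\le C_\eta e^{-c|y-\zeta|^2/\eta},$$

where the $c$ in the exponent does not depend on $\eta$. Taking expectations gives

$$c_\eta e^{-(|y-x|+1)^2/(2v\tau)}\le\phi_\theta(y\mid x)\le C_\eta e^{-|y-x|^2/(2v\tau+\eta/c)}.$$

For large $T$ we have $1-3\eta\le\tau\le1$, so (10) follows on taking $\eta$ small. The bounds pass to $p_\theta$ by (F2).

Next, condition on the data and apply (10) with $\epsilon/2$. For $z\le1$ this gives $\mathbb P\{R_t>z\}\le\exp(-cz^d/\chi_t)$. Integration shows that the event $\{R_t\le1\}$ contributes at most $C\min\{1,\chi_t^{r/d}\}$ to (11).

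On the complement, use $R_t\le\Delta_t+|X^1_{t,\theta}-Y_{t-1}|$ and the Cauchy–Schwarz inequality. The contribution is at most $C(1+\Delta_t)^re^{-c/\chi_t}$, which is bounded by the right side of (11). ∎

*Proof of theorem 2.3.* Let $v>2v_0/d$. Choose $r>2$ and $\epsilon>0$ such that

$$\frac{r(1+\epsilon)}{dv}<\frac{1-\epsilon}{v_0}.$$

Integrating (11) against the upper bound for $p_{\theta_0}$ gives $\mathbb E(n^{1/d}R_t)^r\le C$. Since $sT\le Cn^{2/d}$, the variables $sTR_t^2$ are bounded in $L_{r/2}$. Hence $\theta$ is covered.

By (9), $\mathbb E(-s\ell_t(\theta))^+\le C$ as well. Thus $\Lambda^K(\theta)\ge-C$ for all $K$, and $\Lambda(\theta)$ is finite. Now apply lemma 6.5. ∎

*Proof of theorem 2.2.* Here $s=1$ and $\Lambda=\Lambda_\infty$. For $w>0$, define

$$e(w):=\gamma+\max_{0\le u\le m}\big\{-u-2(1-u/w)^+\big\}.\tag{12}$$

For $w\ge2$, the maximum is attained at $u=0$, and $e(w)=\gamma-2$. For $w<2$, it is attained at $u=\min\{m,w\}$. In that case $e(w)=\gamma-w$ if $w\le m$, and $e(w)=\gamma-2+m(2/w-1)$ if $w>m$.

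Thus $e$ is continuous and strictly decreasing on $(0,2]$. Its zero there is $\gamma$ if $\gamma\le m$, and $2m/(m+2-\gamma)$ otherwise. In both cases the zero equals $w_*$.

*Step 1: every $\theta$ with $w:=v/v_0>w_*$ is covered.* If $\gamma=2$, then $w>2$, and the claim was shown in the previous proof. So let $\gamma<2$, which gives $e(w)<0$.

Fix a small $\epsilon>0$ and put $\bar u:=(m+\epsilon)/(1-\epsilon)$. Define $u_t$ by $\Delta_t^2=2v_0u_t\log n$. By the upper bound for $p_{\theta_0}$,

$$\mathbb P\{\max_tu_t>\bar u\}\le CMn^{-(1-\epsilon)\bar u}\to0.$$

On $\{u_t\le\bar u\}$ we have $\Delta_t=O((\log n)^{1/2})$. The same upper bound and (11) therefore give

$$\mathbb E[TR_t^2;\,u_t\le\bar u]\le n^{\gamma+o(1)}\max_{0\le u\le\bar u}n^{-(1-\epsilon)u-2(1-(1+\epsilon)u/w)^+}.$$

As $\epsilon\to0$, the exponent tends to $e(w)<0$. For small enough $\epsilon$, we conclude that $M^{-1}\sum_tTR_t^2\to0$ in probability. Hence $\theta$ is covered.

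*Step 2: if $0<w_1<w_*$ and $F_1:=\{\theta:v\le w_1v_0\}$, then $\sup_{F_1}L\to-\infty$ in probability.* Since $w_1<2$ and $e(w_1)>0$, we can choose $u\in(0,\min\{m,w_1\})$ and $\eta>0$ such that

$$u+\eta<m,\qquad\gamma-u-2(1-u/w_1)-3\eta>0.$$

Put $r:=n^{-(1-u/w_1)-\eta}$. Lemma 6.6, applied with small $\epsilon$, has two consequences for large $n$:

- The event $\{u_t\ge u\}$ has probability at least $2n^{-u-\eta}$ given $\mathscr F_{t-1}$.
- On this event, for each $\theta\in F_1$, the density $\phi_\theta(\cdot\mid Y_{t-1})$ is at most $n^{-u/w_1+\eta/2}$ on $[Y_t-r,Y_t+r]$.

Given such an observation, the probability that $R_t(\theta)\le r$ is at most

$$2nr\,n^{-u/w_1+\eta/2}=2n^{-\eta/2}\le1/2.$$

Therefore $\mathbb P\{R_t(\theta)>r\mid\mathscr F_{t-1}\}\ge n^{-u-\eta}$.

The number of dates with $R_t(\theta)>r$ thus stochastically dominates a binomial variable with parameters $M$ and $n^{-u-\eta}$. By Chernoff's inequality, it is at least $Mn^{-u-\eta}/2$, except with probability $\exp(-Mn^{-u-\eta}/8)$. Since $u+\eta<m$, this probability is smaller than every power of $1/n$.

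By a union bound and (9), with probability tending to one, every point of a net of $F_1$ satisfies

$$L(\theta)\le C\log T-c\,Tr^2n^{-u-\eta}.$$

Our choice of $u$ and $\eta$ makes the right side tend to $-\infty$. Lemma 6.2 extends the conclusion to all of $F_1$.

*Step 3: location of the maximizer.* Let $O$ be an open neighborhood of the maximizers of $\Lambda_\infty$ over $\Theta_*$. By continuity and compactness, there is a $w_1\in(0,w_*)$ such that the closed set $F_2:=\{\theta:v\ge w_1v_0\}\setminus O$ satisfies

$$\sup_{F_2}\Lambda_\infty<\max_{\Theta_*}\Lambda_\infty.$$

Because $\Theta$ is a box and $\bar v>w_*v_0$, the points with $v>w_*v_0$ are dense in $\Theta_*$. Step 1 therefore supplies a covered $\theta_1$ with $\Lambda_\infty(\theta_1)>\sup_{F_2}\Lambda_\infty$.

By lemma 6.5 and step 2, $L(\theta_1)>\sup_{F_1\cup F_2}L$ with probability tending to one. Since $F_1\cup F_2$ contains $\Theta\setminus O$, we obtain $\mathbb P\{\hat\theta\in O\}\to1$.

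Finally, $\theta_0\in\Theta_*$ if and only if $w_*\le1$. By (5), this is equivalent to $\gamma+\min\{m,1\}\le2$. ∎

*Proof of corollary 4.1.* In this model $\rho_\theta=\varphi((Y_1-\mu)/v^{1/2})$, and

$$\Lambda_\infty(\mu,v)=-\frac d2\log(2\pi v)-\frac{dv_0+|\mu-\mu_0|^2}{2v}.$$

Part 4 follows by maximizing this expression over $\Theta_*$ and applying theorem 2.2, whose hypothesis on $\bar v$ holds because $w_*\le2$.

For part 1, a Gaussian integral gives

$$\Lambda(\mu,v)=-2\pi c_d\Big(1-\frac{2v_0}{dv}\Big)^{-d/2}\exp\Big\{\frac{|\mu-\mu_0|^2}{dv-2v_0}\Big\}$$

when $dv>2v_0$, and $\Lambda=-\infty$ otherwise. The unique maximizer is $(\mu_0,\bar v)$, and it lies in $G$. Apply theorem 2.3.

For part 2, we need two properties of $\kappa$. First, strict concavity gives $\Phi(u)/u>\Phi'(u)$, so

$$\kappa'(\alpha)=\frac1\alpha-\int_0^\infty\frac{\Phi(u)}{u}e^{-\alpha\Phi(u)}du<\frac1\alpha-\int_0^\infty\Phi'(u)e^{-\alpha\Phi(u)}du=0.$$

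Second, $\kappa(\alpha)\ge c\,\alpha^{-2/d}$ for small $\alpha$. To see this, note that the integrand in (6) is nonnegative. For a suitable $c'>0$ it is at least $(e^{-1}-e^{-2})/u$ on the interval $2/\alpha\le u\le\exp(c'\alpha^{-2/d})$.

By the first property, $\kappa(\lambda_*\rho_\theta)$ is an increasing function of $|Y_1-\mu|^2/v$. Also, $|Y_1-\mu|$ is stochastically smallest at $\mu=\mu_0$. Hence both terms of $\Lambda$ are maximized over $\{v\le v_0\}$ at $\theta_0$. We claim that $\Lambda(\theta_0)<\sup_G\Lambda$.

If $d\le2$, the second property gives $\Lambda(\theta_0)=-\infty$, while $\Lambda$ is finite on $G$. If $d\ge3$, then $\theta_0\in G$. As $v$ rises from $v_0$ with $\mu=\mu_0$, the term $\Lambda_\infty$ falls by $O((v-v_0)^2)$. By Fatou's lemma and $\kappa'<0$, the term $\mathbb E\kappa(\lambda_*\rho_\theta)$ falls by at least $c(v-v_0)$ for $v$ near $v_0$. This proves the claim.

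The compact set $\{\Lambda\ge\sup_G\Lambda\}$ is therefore contained in $\{v>v_0\}$, and part 2 follows from theorem 2.3.

For part 3, let $d\ge2$. Then $\theta_0$ lies in the closure of $G$. If $\lambda\to\infty$, theorem 2.3 and continuity of $\Lambda_\infty$ give consistency. Otherwise, part 1 or part 2 applies along a subsequence. ∎
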